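# Funnel Bandits Without a Good Event

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a funnel bandit, the reward of an arm arrives late, but earlier stages of the funnel can already show that the arm is suboptimal. Potluru, Kveton, Shah, and Veloso proved that their algorithm FunUCB pays, for each arm, only the delay of the stage best suited to rule it out. Their proof controls two-sided confidence intervals for all arms, stages, and rounds. We give a simpler proof, made of one deterministic inequality and two one-line applications of Hoeffding's inequality. It takes no union bound over arms and, in a funnel, none over stages. It recovers the original bound with its constants and under its weakest assumptions. It also shows that, in a funnel, the term that grows with the number of stages is unnecessary.

## 1 INTRODUCTION

In a *stochastic multi-armed bandit* [3, 10, 11], an agent repeatedly chooses among arms with unknown mean rewards and tries to do as well as the best one. An optimistic agent chooses the arm with the highest *upper confidence bound (UCB)*. When rewards are delayed, the agent may keep choosing a poor arm while it waits.

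The *funnel bandit* of Potluru et al. [12] models problems where some evidence comes early. For instance, a user must start a trial before buying a subscription. A policy that starts fewer trials than another policy sells subscriptions is therefore the worse of the two. The main theorem of [12], Theorem 2 there, quantifies this effect. In the notation of Section 2, it states that the regret of FunUCB satisfies

$$R(n) \le \frac{\pi^2}{3}KL + \sum_{i=2}^K \Delta_i \min_{j\in[L]:\,\Delta_{i,j}>0}\left(\frac{6\log n}{\Delta_{i,j}^2} + w_j\right). \tag{1}$$

The original proof intersects two kinds of events in each round. The first is a *good event*, that all $KL$ confidence intervals hold. The second is that an arm has enough observations. We prove (1) without either, using two observations:

- A suboptimal arm can be summarized by one number, the last sample size at which its UCB reaches the optimal mean. This number is a function of a single i.i.d. sequence and does not involve the delays.
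- In a funnel, the optimal arm needs to be checked only in the last stage. On the same users, no earlier stage can have a lower average.

The tools are classical, and we credit them in Section 5. We do not treat the separate bound that [12] sketches for FunBayes.

## 2 SETTING

There are $K$ arms, $L$ stages, and $n$ rounds. In round $t$, the agent pulls an arm $I_t\in[K]$. The outcome of arm $i$ in stage $j$ for the user of round $t$ is $Y_{i,j,t}\sim\mathrm{Ber}(\mu_{i,j})$. The arrays $Y_{:,:,t}$ are independent over rounds and may have any dependence within a round. The agent observes $Y_{I_t,j,t}$ after a fixed delay $w_j\ge0$.

The mean reward of arm $i$ is $\mu_i=\mu_{i,L}$, and arm 1 is the only optimal arm. We write

$$\Delta_i=\mu_1-\mu_i,\qquad \Delta_{i,j}=\mu_1-\mu_{i,j},\qquad R(n)=\mathbb E\left[\sum_{t=1}^n\Delta_{I_t}\right].$$

Two models appear in [12], and we cover both.

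- In a *funnel*, a user who leaves never returns, so $Y_{i,1,t}\ge\dots\ge Y_{i,L,t}$.
- The *general model* assumes only that $\mu_{i,j}\ge\mu_i$ for all $i$ and $j$.

Let $\bar Y_{i,j}(s)$ be the average stage-$j$ outcome of the first $s$ pulls of arm $i$. To define it for all $1\le s\le n$, imagine that each arm is pulled $n$ more times after the horizon. Each pull is chosen before its outcome is drawn, so given the past, that outcome is $\mathrm{Ber}(\mu_{i,j})$. Thus $\bar Y_{i,j}(s)$ is an average of $s$ i.i.d. variables. The only result that we cite is Hoeffding's inequality [6]: for fixed $s\ge1$ and $\varepsilon\ge0$, and for either sign,

$$\mathbb P\left(\pm\big(\bar Y_{i,j}(s)-\mu_{i,j}\big)\ge\varepsilon\right)\le e^{-2s\varepsilon^2}. \tag{2}$$

## 3 FUNNEL ALGORITHM

We recall FunUCB [12]. The number of stage-$j$ outcomes of arm $i$ available at the start of round $t$ is

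$$T_{i,j,t-1}=\left|\{\ell : I_\ell=i,\ \ell+w_j\le t-1\}\right|.$$

These outcomes come from the first $T_{i,j,t-1}$ pulls of the arm. Only pulls made in the preceding $\lceil w_j\rceil$ rounds are missing. Define

$$B_{i,j}(s,t)=\bar Y_{i,j}(s)+\sqrt{\frac{1.5\log t}{s}},\qquad B_{i,j}(0,t)=\infty .$$

With ties broken arbitrarily, FunUCB pulls

$$I_t\in\arg\max_{i\in[K]}U_{i,t},\qquad\text{where}\quad U_{i,t}=\min_{j\in[L]}B_{i,j}(T_{i,j,t-1},t).$$

## 4 ANALYSIS

We first bound the regret of each run of FunUCB and then take expectations.

### 4.1 UCB Analysis

Call round $t$ *pessimistic* if $U_{1,t}<\mu_1$, and let $P$ be the number of such rounds. Define the *last exit time*

$$S_{i,j}=\max\{0\le s<n : B_{i,j}(s,n)\ge\mu_1\}.$$

**Lemma 1.** *Every run of* FunUCB *satisfies*

$$\sum_{t=1}^n\Delta_{I_t}\le P+\sum_{i=2}^K\Delta_i\min_{j\in[L]}\big(S_{i,j}+\lceil w_j\rceil+1\big).$$

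*Proof.* The pessimistic rounds cost at most $P$. If arm $i$ is pulled in any other round $t$, then for every stage $j$,

$$\mu_1\le U_{1,t}\le U_{i,t}\le B_{i,j}(T_{i,j,t-1},n),$$

so $T_{i,j,t-1}\le S_{i,j}$. This count misses at most $\lceil w_j\rceil$ earlier pulls. Hence the pull in round $t$ is among the first $S_{i,j}+\lceil w_j\rceil+1$ pulls of arm $i$. □

**Theorem 2.** *In the general model, for every $n\ge1$,* FunUCB *satisfies*

$$R(n)\le\frac L2+\sum_{i=2}^K\Delta_i\min_{j\in[L]:\,\Delta_{i,j}>0}\left(\frac{6\log n}{\Delta_{i,j}^2}+\lceil w_j\rceil+\frac32\right).$$

*In a funnel, $L/2$ can be replaced by $1/2$. In both models, (1) follows.*

*Proof.* Since $\mu_1\le\mu_{1,j}$, a pessimistic round $t$ has $B_{1,j}(s,t)<\mu_{1,j}$ for some stage $j$ and some $1\le s<t$. By (2), each such inequality has probability at most $t^{-3}$. Thus

$$\mathbb E[P]\le L\sum_{t\ge2}\frac{t-1}{t^3}\le L\sum_{t\ge2}\frac1{t(t+1)}=\frac L2 .$$

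In a funnel, $B_{1,j}(s,t)<\mu_1$ implies $B_{1,L}(s,t)<\mu_1$. So only $j=L$ is needed and the factor $L$ drops out.

Next, let $\Delta_{i,j}>0$ and $u=6\log n/\Delta_{i,j}^2$. For $s>u$, the square root in $B_{i,j}(s,n)$ is at most $\Delta_{i,j}/2$. By (2),

$$\mathbb P(S_{i,j}=s)\le\mathbb P\left(\bar Y_{i,j}(s)-\mu_{i,j}\ge\Delta_{i,j}/2\right)\le e^{-s\Delta_{i,j}^2/2}\le n^{-3}.$$

Hence $\mathbb E[S_{i,j}]\le u+\sum_{s<n}s\,n^{-3}\le u+1/2$. Taking expectations in Lemma 1 gives the stated bounds.

Finally, (1) follows from $\Delta_i\le1$, $\lceil w_j\rceil\le w_j+1$, and $L/2+5K/2\le3KL<\pi^2KL/3$. □

### 4.2 Discussion

- **What is removed.** The proof in [12] is already short, so the saving lies mainly in what has to be proved. That proof needs a concentration lemma with a fourfold union bound. It then splits the regret on the good event, splits again on the observation count, and shows that the two events together exclude a pull. Lemma 1 replaces the last three steps, and it uses neither the gaps $\Delta_{i,j}$ nor any concentration. The two proofs compare as follows in a funnel.

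  | | Proof in [12] | Section 4.1 |
  |---|---|---|
  | Outcome sequences controlled | $KL$ | one per arm |
  | Tails per sequence | two | one |
  | Sequences checked in every round | $KL$ | one |
  | Tail events summed | $KL\,n(n-1)$ | at most $(n/2+K-1)(n-1)$ |
  | Case splits on a round | good event, observation count | $U_{1,t}<\mu_1$ |
  | Additive constant, integer delays | $\pi^2KL/3$ | less than $3K/2$ |

- **Counting.** The proof in [12] charges $u+w_j$ for the pulls made with at most $u$ observations. With integer delays there can be $\lfloor u\rfloor+w_j+1$ such pulls, because the count starts at zero. Lemma 1 includes the extra pull, and Theorem 2 confirms that (1) holds as stated.

- **The general model needs some dependence on $L$.** Take two arms and no delays. Let the stages of arm 1 be independent $\mathrm{Ber}(1/2)$ variables, and let all outcomes of arm 2 be zero. Fix $n$ and let $L\to\infty$. With probability tending to one, some stage of arm 1 starts with $n$ zeros. FunUCB then always pulls an arm with the fewest pulls, and loses at least $\lfloor n/2\rfloor/2$. For large $n$, this exceeds the value $12\log n+5/4$ that the funnel bound would give.

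## 5 RELATED WORK

Optimistic index policies go back to Lai and Robbins [10]. Bounding the number of pulls by a last exit time is also classical; see, for instance, Agrawal [1]. Auer et al. [3] gave the finite-time analysis of UCB1. Its streamlined form in Bubeck and Cesa-Bianchi [4, Theorem 2.1] considers three cases in each round: the optimal arm is underestimated, the pulled arm is overestimated, or the pulled arm has too few observations. The proof in [12], which is the only earlier proof of (1) that we know, has this form. We keep only the first case.

Comparing both indices with a fixed level, and evaluating the suboptimal one at the horizon, appears in Audibert et al. [2] and in Garivier and Cappé [5]. Joulani et al. [8] charge the delay to the number of outstanding observations, as we do. The closest argument under delays is that of Vernade et al. [13, Theorem 9]. They also separate the pessimistic rounds, but in a single-stage model with a different index, and they use a self-normalized concentration inequality. Lemma 1 combines these known ideas. Our contributions are the resulting proof of (1) and the reduction of all stages of the optimal arm to the last one.

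Other short UCB proofs do not directly give (1). Lattimore and Szepesvári [11, Theorem 7.1] test a suboptimal arm at a single sample size, beyond which it cannot advance. Under delays, outstanding pulls can carry the arm past that size, which is why we use the last exit time. Krishnamurthy [9] uses one two-sided good event for the whole horizon. That analysis assumes immediate feedback and a fixed confidence level, while the level in FunUCB changes with the round. Recently, Izri et al. [7] analyzed a minimum of two UCB indices without delays.

## 6 CONCLUSIONS AND OPEN PROBLEMS

The regret bound of FunUCB follows from the expectations of two quantities: the number of pessimistic rounds and one last exit time per suboptimal arm. In a funnel, no additive term in the number of stages is needed. Our argument relies on outcomes arriving in the order of the pulls, so that every stage averages an initial segment of the same users. Does the bound remain free of $L$ when delays vary across users and stages? It would also be interesting to find the exact dependence on $L$ in the general model.
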